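# Topological Degree for Maximal Monotone Operators with Nonconvex, Nonsmooth Potentials

Claude

*Autonomous unpublished manuscript*

We construct an integer degree for the inclusion $0\in Ax+g(x)+\partial f(x)$ in a reflexive Banach space. Here $A$ is maximal monotone, $g$ is bounded, continuous and quasimonotone, and $f$ is any function that is weakly continuous on bounded sets. The subdifferential $\partial f$ is defined by the weak slope. As long as a residual stays uniformly positive on the boundary, the degree is invariant under graph convergence of $A$ and uniform convergence of the *values* of $f$. A nonzero degree yields approximate solutions, and exact ones under additional assumptions, for instance in finite dimension when $A$ is everywhere defined. We deduce that the Brouwer degree is continuous under weak convergence in $L^p$, $p>n-1$, of continuous fields to a continuous field, provided that near the boundary the fields stay away from zero and have curl bounded in $L^q$, $q>n$. The exponent $n-1$ is sharp.

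**Keywords:** Topological degree, maximal monotone operator, weak slope, nonconvex subdifferential, graph-continuity, continuation method.

## 1. Introduction

When an optimization problem is deformed, one usually controls the values of the objective much better than its derivatives. The continuation method, on the other hand, rests on the degree of the optimality condition, which is written with derivatives. For convex functions the two are reconciled by Attouch's theorem [2]: Mosco convergence of the functions implies graph convergence of their subdifferentials. With this in view, Riahi [17] defined a degree for maximal monotone operators, and through it a degree for convex functions and convex-concave bifunctions.

Without convexity two obstacles appear. First, the usual set-valued degrees need convex or acyclic values (see [4], [12], and [14], [16] for later extensions). They apply to Clarke's subdifferential of a Lipschitz function, but Clarke's subdifferential of a continuous function does not even satisfy the Hartman–Stampacchia theorem (see section 5). Secondly, uniformly close nonconvex functions can have gradients that are far apart, so that convergence of the functions provides no homotopy of the operators.

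In this paper we overcome both obstacles for the inclusion

$$0\in Ax+g(x)+\partial f(x). \tag{1}$$

The maximal monotone operator $A$ and the bounded continuous quasimonotone map $g$ need not be gradients or have any compactness property. The function $f$ is only assumed weakly continuous on bounded sets; in $\mathbb R^n$ it is an arbitrary continuous function. The set $\partial f(x)$ consists of the $\xi$ for which $x$ is a critical point of $f-\xi$ in the sense of the weak slope [8], [13], [15]. It may be empty, unbounded or non-acyclic.

Our central result is a Rouché theorem for potentials (Theorem 4.3). *If the residual of (1) is at least $\delta$ on $\partial\Omega$ for each of two potentials $f$ and $h$, and $\sup|f-h|<\delta^2/32$ on the $\delta$-neighbourhood of $\partial\Omega$, then the two degrees coincide.* The constant does not depend on the space or on the operators, and no bound on the subgradients is assumed. The statement seems to be new even for smooth fields in $\mathbb R^n$. For fields bounded away from zero, the classical weak continuity of the degree requires a bound on all first derivatives (see [20]). We show that bounds on the field and its curl suffice (Theorem 5.3).

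The closest earlier results that we know concern gradient problems. The critical groups of an isolated critical point are stable under suitable uniform perturbations [5], [7], [13], and certain minimax values are stable under $\Gamma$-convergence [9]. These invariants are not available for non-gradient terms or general domains. In finite dimension, Fu [10] proved that a function determines a Lagrangian cycle when such a cycle exists with locally finite mass, and Vichery [19] introduced a homological subdifferential by sheaf methods. Our construction borrows the regularization of [17], the deformation technique of [6], and Krasnosel'skii's idea of computing a degree by translation along trajectories. We do not prove an axiomatic uniqueness theorem.

Section 2 fixes the notation. In section 3 we build a finite-rank substitute for $\partial f$ from paths of descent. Section 4 contains the definition of the degree, its properties (Theorems 4.3 and 4.4) and conditions for exact solvability (Proposition 4.5). Section 5 treats nonconvex functions, saddle functions and weakly convergent fields. It also shows that neither the uniform convergence nor the uniform boundary condition can be relaxed in the obvious way.

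## 2. Notation and preliminaries

Throughout, $X$ is a real reflexive Banach space, normed so that $X$ and $X^*$ are locally uniformly convex. The duality mapping $J$ is then a homeomorphism, and $\langle Jx_k-Jx,x_k-x\rangle\to0$ implies $x_k\to x$. The same holds for $J^{-1}$. Weak convergence is denoted by $\rightharpoonup$ and open balls by $B(x,r)$. The set $\Omega\subset X$ is bounded and open, and $\Omega_r=\{x:\operatorname{dist}(x,\Omega)\le r\}$.

**Definition 2.1.** Let $(t,x)\mapsto g_t(x)$ be a bounded continuous map from $[0,1]\times\overline\Omega$ to $X^*$. It is *quasimonotone* if $t_k\to t$ and $x_k\rightharpoonup x$ imply
$$\liminf\langle g_{t_k}(x_k),x_k-x\rangle\ge0.$$
It is *of class $(S_+)$* if $t_k\to t$, $x_k\rightharpoonup x$ and $\limsup\langle g_{t_k}(x_k),x_k-x\rangle\le0$ imply $x_k\to x$. A single map is regarded as a constant family.

Bounded continuous maps that are compact, pseudomonotone or of class $(S_+)$ are quasimonotone. Adding a continuous family with relatively compact range preserves the class $(S_+)$.

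**Theorem 2.2** ([3]). *To each $\Phi$ of class $(S_+)$ without zeros on $\partial\Omega$ there corresponds an integer $d(\Phi,\Omega)$. It vanishes if $\Phi$ has no zero, is additive with respect to the domain, and equals $1$ for $\Phi=J$ if $0\in\Omega$. It is constant along families of class $(S_+)$ without zeros on $\partial\Omega$. In $\mathbb R^n$ it is the Brouwer degree.*

A maximal monotone operator $A$ is identified with its graph. Its Yosida approximation $A_\lambda:X\to X^*$ is the monotone map characterized by
$$a=A_\lambda x\iff (x-\lambda J^{-1}a,\,a)\in A.$$
Following [17], we put $A^\lambda=A_\lambda+\lambda J$. A family $(A_t)$ of maximal monotone operators is *graph-continuous* if, whenever $t_k\to t$, each point of $A_t$ is a strong limit of points of $A_{t_k}$. The next lemma is a version of [17, Theorem 3.3].

**Lemma 2.3.** *Let $(A_t)$ be graph-continuous, $(g_t)$ quasimonotone, and $\lambda_t>0$ continuous in $t\in[0,1]$. Then $A_t^{\lambda_t}+g_t$ is of class $(S_+)$.*

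**Proof.** Let $t_k\to t$ and write $A_k=A_{t_k}$, $\lambda_k=\lambda_{t_k}$, $\lambda=\lambda_t$. Let $(x_k)$ be bounded and $x\in X$. Put $a_k=(A_k)_{\lambda_k}x_k$ and $a=(A_t)_\lambda x$, and choose $(u_k,b_k)\in A_k$ converging to $(x-\lambda J^{-1}a,a)$. Monotonicity gives
$$\lambda_k\langle a_k-b_k,J^{-1}a_k-J^{-1}a\rangle\le\langle a_k-b_k,\;x_k-u_k-\lambda_kJ^{-1}a\rangle .$$
Hence $(a_k)$ is bounded. If $x_k\to x$, the right side tends to zero, and so $a_k\to a$. This proves boundedness and continuity.

If $x_k\rightharpoonup x$, then $\langle a_k,x_k-x\rangle\ge\langle (A_k)_{\lambda_k}x,x_k-x\rangle\to0$. The hypothesis in the $(S_+)$ condition therefore gives $\limsup\langle Jx_k,x_k-x\rangle\le0$, whence $x_k\to x$. □

**Definition 2.4.** Let $f:X\to\mathbb R$ be continuous. The *weak slope* $|df|(x)$ is the supremum of the $\sigma\ge0$ for which there are $\varrho>0$ and a continuous $H:B(x,\varrho)\times[0,\varrho]\to X$ with
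$$\|H(y,s)-y\|\le s,\qquad f(H(y,s))\le f(y)-\sigma s .$$
For $p\in X^*$ we write $f_p=f+\langle p,\cdot\rangle$, and we set
$$\partial f(x)=\{\xi\in X^*:\ |df_{-\xi}|(x)=0\}.$$

The definition shows that

$$|df_q|(x)\ge|df_p|(x)-\|q-p\|, \tag{2}$$

and that $(x,p)\mapsto|df_p|(x)$ is lower semicontinuous. Thus $\partial f$ has a closed graph. If $f$ is $C^1$ near $x$, then $|df_p|(x)=\|f'(x)+p\|$. If $f$ is Lipschitz near $x$, then

$$|df_p|(x)\ge\operatorname{dist}(-p,\partial_Cf(x)), \tag{3}$$

where $\partial_C$ is Clarke's subdifferential [8]. In particular $\partial f(x)\subset\partial_Cf(x)$ in that case.

**Example 2.5.** On $\mathbb C$ let $f(z)=\operatorname{Re}(ze^{i\log|z|})$, with $f(0)=0$. This is a nonzero linear function composed with a bi-Lipschitz homeomorphism, so $0\notin\partial f(0)$. On the other hand $\nabla f(\mu e^{-i\log\mu})=e^{-i\log\mu}$ for $\mu>0$. Thus $\partial f(0)$ contains the unit circle but not its centre. No upper semicontinuous selection of $\partial f$ has compact acyclic values.

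We denote by $\mathcal W$ the space of real functions on $X$ that are weakly continuous on bounded sets. It contains $h\circ i$ whenever $i:X\to Y$ is a compact linear map into a Banach space and $h:Y\to\mathbb R$ is continuous.

## 3. Descents and gauges

In a Hilbert space, the Yosida approximation of a convex subdifferential is a multiple of $x-y$, where $y$ is the proximal point of $x$. We replace the proximal point by the end of a path of descent, and the multiple by an operator of finite rank.

**Definition 3.1.** Let $r>0$. An *$r$-descent* of $f$ is a continuous map $\gamma:X\times X^*\times[0,r]\to X$ such that

(D1) $\|\gamma(x,p,s)-x\|\le s$ for all $(x,p,s)$;

(D2) $f_p(\gamma(x,p,s))\le f_p(x)-rs$ whenever $|df_p|\ge3r$ on $B(x,2r)$.

The following is a parametric form of the deformation theorem of [6].

**Proposition 3.2.** *Every continuous $f:X\to\mathbb R$ has an $r$-descent for every $r>0$.*

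**Proof.** Give $Z=X\times X^*$ the maximum norm, and let $U$ be the open set $\{(x,p):|df_p|(x)>r\}$. For each point $(x_0,p_0)$ of $U$ there are $\varrho>0$ and a continuous $H$ on $B(x_0,\varrho)\times[0,\varrho]$ with
$$\|H(y,s)-y\|\le s,\qquad f_p(H(y,s))\le f_p(y)-rs\quad\text{for all }p\in B(p_0,\varrho).$$
Choose such data $(z_i,\varrho_i,H_i)$ and a locally finite partition of unity $(\theta_i)$ on $U$ with $\operatorname{supp}\theta_i\subset B(z_i,\varrho_i/2)$. Order the indices linearly. By local finiteness there is a continuous $\tau:U\to(0,\infty)$ with $\tau<\varrho_i/2$ on $\operatorname{supp}\theta_i$.

For $z=(x,p)\in U$ and $0\le s\le\tau(z)$, apply to $x$ in succession the maps $H_i(\cdot,\theta_i(z)s)$ for which $z\in\operatorname{supp}\theta_i$. All intermediate points lie within $s$ of $x$, so the result $\eta(z,s)$ is well defined. Since $H_i(y,0)=y$, the same finite composition gives $\eta$ near any given point. Hence $\eta$ is continuous, and

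$$\|\eta(z,s)-x\|\le s,\qquad f_p(\eta(z,s))\le f_p(x)-rs. \tag{4}$$

Now put $e(z)=\operatorname{dist}(z,Z\setminus U)$. For $e(z)>r$ and $s\in[0,r]$, start from $y_0=x$, $s_0=s$ and define
$$\tau_j=\min\{s_j,\tau(y_j,p)\},\qquad y_{j+1}=\eta((y_j,p),\tau_j),\qquad s_{j+1}=s_j-\tau_j .$$
As $\sum\|y_{j+1}-y_j\|\le r$, the points $(y_j,p)$ stay in $U$ and converge in $U$. Thus $\inf_j\tau(y_j,p)>0$, and $s_j<\tau(y_j,p)$ for some $j$. This inequality persists near $(z,s)$, and the sequence is then constant from the index $j+1$ on. Its final value $\bar\eta(z,s)$ is therefore continuous and satisfies (4).

Finally let $\kappa=\min\{1,(e/r-1)_+\}$. Set $\gamma(z,s)=\bar\eta(z,\kappa(z)s)$ if $e(z)>r$, and $\gamma(z,s)=x$ otherwise. This map is continuous and satisfies (D1). Under the hypothesis of (D2), inequality (2) gives $e(z)\ge2r$, so that $\kappa(z)=1$. □

Let $\mathcal K$ be the convex cone of operators $K:X\to X^*$ of the form $Kw=\sum_{i=1}^m\langle\ell_i,w\rangle\ell_i$. We call $K\in\mathcal K$ an *$\varepsilon$-gauge* for $f$ on $D\subset X$ if
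$$|f(y)-f(x)|<\varepsilon+\langle K(y-x),y-x\rangle\qquad(x,y\in D).$$
The $\varepsilon$-gauges form a convex set, which is stable under the addition of elements of $\mathcal K$.

**Lemma 3.3.** *Every $f\in\mathcal W$ has an $\varepsilon$-gauge on every bounded set $D$, for every $\varepsilon>0$. For any such gauge $K$, and all $x,y\in D$ and $p\in X^*$,*

$$f_p(y)\le f_p(x)-\varepsilon\quad\Longrightarrow\quad p+K(x-y)\ne0. \tag{5}$$

**Proof.** A closed ball containing $D$ is weakly compact. On it $f$ is weakly uniformly continuous and has a finite oscillation $M$. Choose $\ell_1,\dots,\ell_m\in X^*$ such that $|f(y)-f(x)|<\varepsilon$ whenever $x,y\in D$ and $\max_i|\langle\ell_i,y-x\rangle|<1$. Then $Kw=M\sum\langle\ell_i,w\rangle\ell_i$ is an $\varepsilon$-gauge.

If $p=K(y-x)$, then
$$f_p(y)-f_p(x)=f(y)-f(x)+\langle K(y-x),y-x\rangle>-\varepsilon .$$
This proves (5). □

We say that $(x,p)$ is *$\delta$-regular* for $f$ if $|df_p|\ge3\delta/4$ on $B(x,3\delta/4)$. Convex combinations of descents need not descend. The next lemma compares two descents by running one after the other.

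**Lemma 3.4.** *Let $r,r'\le\delta/4$, let $\gamma$ be an $r$-descent of $f$, and let $\gamma'$ be an $r'$-descent of $h$. There is a continuous homotopy $Y_\theta(x,p)$, $\theta\in[0,1]$, from $\gamma(x,p,r)$ to $\gamma'(x,p,r')$ with $\|Y_\theta(x,p)-x\|\le\delta/2$, such that*
$$f_p(Y_\theta(x,p))\le f_p(x)-\min\{r,r'\}^2+\operatorname{osc}_{B(x,\delta)}(f-h)$$
*whenever $(x,p)$ is $\delta$-regular for both $f$ and $h$.*

**Proof.** Put $y=\gamma(x,p,s)$ and $Y=\gamma'(y,p,s')$. Move $(s,s')$ along the broken line from $(r,0)$ through $(r,r')$ to $(0,r')$. On this line $rs+r's'\ge\min\{r,r'\}^2$.

Since $B(y,2r')\subset B(x,3\delta/4)$, property (D2) applies to both steps:
$$f_p(y)\le f_p(x)-rs,\qquad h_p(Y)\le h_p(y)-r's'.$$
Replacing $h$ by $f$ in the second inequality costs at most the oscillation of $f-h$. □

## 4. Degree for nonconvex subdifferentials

A *triple* $P=(A,g,f)$ consists of a maximal monotone $A$, a quasimonotone $g:\overline\Omega\to X^*$ and a function $f\in\mathcal W$. Its *residual* at $x\in\overline\Omega$ is
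$$\rho_P(x)=\inf_{(u,a)\in A,\ y\in X}\ \max\big\{\|u-x\|,\ \|y-x\|,\ |df_{a+g(x)}|(y)\big\}.$$
It vanishes at every solution of (1). We call $P$ *$\delta$-admissible* if $\rho_P\ge\delta$ on $\partial\Omega$, and *admissible* if this holds for some $\delta>0$. We write $T_\lambda=A^\lambda+g$.

**Lemma 4.1.** *For $\delta,M>0$ there is $\lambda_0>0$, depending otherwise only on bounds for $\Omega$ and $g$, with the following property. If $0<\lambda\le\lambda_0$, $\rho_P(x)\ge\delta$, $p=T_\lambda x$ and $\|p\|\le M$, then $|df_p|\ge7\delta/8$ on $B(x,\delta)$. In particular $(x,p)$ is $\delta$-regular.*

**Proof.** Let $a=A_\lambda x$ and $u=x-\lambda J^{-1}a$, so that $(u,a)\in A$. We have $\|a\|\le M+\|g(x)\|+\lambda\|x\|$. For small $\lambda$ this gives $\|u-x\|=\lambda\|a\|<\delta$, and hence $|df_{a+g(x)}|\ge\delta$ on $B(x,\delta)$. Also $\|p-a-g(x)\|=\lambda\|x\|\le\delta/8$ for small $\lambda$. Now use (2). □

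**Definition 4.2.** Let $P$ be $\delta$-admissible. Choose $0<r\le\delta/4$, an $r$-descent $\gamma$ of $f$, and an $r^2$-gauge $K$ for $f$ on $\Omega_r$. Put

$$\Phi_\lambda(x)=T_\lambda x+K\big(x-\gamma(x,T_\lambda x,r)\big),\qquad \deg(P,\Omega)=\lim_{\lambda\searrow0}d(\Phi_\lambda,\Omega). \tag{6}$$

We check that the limit exists. By Lemma 2.3 the maps $\Phi_\lambda$ form a family of class $(S_+)$ on each compact interval of positive $\lambda$. At a zero $x$ of $\Phi_\lambda$, the functional $p=T_\lambda x$ has norm at most $r\|K\|$. Suppose that $\rho_P(x)\ge\delta$ and $\lambda\le\lambda_0(\delta,M)$, where $M\ge r\|K\|$. Then Lemma 4.1 and (D2) give $f_p(\gamma(x,p,r))\le f_p(x)-r^2$, which contradicts (5). Thus

$$\Phi_\lambda(x)\neq0\quad\text{whenever }\rho_P(x)\ge\delta\text{ and }\lambda\le\lambda_0. \tag{7}$$

So $d(\Phi_\lambda,\Omega)$ is defined and constant for $\lambda\le\lambda_0$. The same argument applies along a segment of gauges, so the limit does not depend on $K$.

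**Theorem 4.3.** *The integer (6) depends only on $P$ and $\Omega$. Moreover, let $(A,g,f)$ and $(A,g,h)$ be $\delta$-admissible, and suppose that*
$$\sup\{|f(y)-h(y)|:\operatorname{dist}(y,\partial\Omega)<\delta\}<\delta^2/32 .$$
*Then $\deg((A,g,f),\Omega)=\deg((A,g,h),\Omega)$.*

**Proof.** Take $r,r'\le\delta/4$, an $r$-descent $\gamma$ of $f$ and an $r'$-descent $\gamma'$ of $h$. Assume that
$$\varepsilon=\min\{r,r'\}^2-\sup_{x\in\partial\Omega}\operatorname{osc}_{B(x,\delta)}(f-h)>0 .$$
This holds for arbitrary $r,r'$ if $h=f$. It also holds for $r=r'=\delta/4$ under the hypothesis of the second assertion. So it is enough to show that $\gamma$ and $\gamma'$ give the same integer.

Let $K$ be an $\varepsilon$-gauge on $\Omega_\delta$ for both functions. It may be used in (6) for both. With $Y_\theta$ from Lemma 3.4, the family
$$T_\lambda x+K\big(x-Y_\theta(x,T_\lambda x)\big),\qquad\theta\in[0,1],$$
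is of class $(S_+)$ and joins the two maps (6).

Suppose that it vanishes at $x\in\partial\Omega$. Then $p=T_\lambda x$ satisfies $\|p\|\le\delta\|K\|$. For small $\lambda$, Lemma 4.1 shows that $(x,p)$ is $\delta$-regular for $f$ and $h$. Hence $f_p(Y_\theta(x,p))\le f_p(x)-\varepsilon$, contrary to (5). Theorem 2.2 completes the proof. □

**Theorem 4.4.** *The degree of admissible triples $P=(A,g,f)$ has the following properties.*

(i) *If $f$ is $C^1$ and $f'$ maps bounded sets into compact sets, then $\deg(P,\Omega)=d(A^\lambda+g+f',\Omega)$ for all small $\lambda>0$.*

(ii) *If $\deg(P,\Omega)\ne0$, then $\inf_\Omega\rho_P=0$.*

(iii) *Let $P_t=(A_t,g_t,f_t)$, $t\in[0,1]$, be $\delta$-admissible with a common $\delta>0$. Suppose that $(A_t)$ is graph-continuous, $(g_t)$ is quasimonotone, and $t\mapsto f_t$ is continuous for uniform convergence on bounded sets. Then $\deg(P_t,\Omega)$ does not depend on $t$.*

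(iv) *If $U_1,U_2$ are disjoint open subsets of $\Omega$ and $\inf\rho_P>0$ on $\overline\Omega\setminus(U_1\cup U_2)$, then $\deg(P,\Omega)=\deg(P,U_1)+\deg(P,U_2)$.*

**Proof.** Parts (ii) and (iv) follow from (7) and Theorem 2.2. One takes $\delta$ below the infimum of $\rho_P$ on $\overline\Omega$, respectively on $\overline\Omega\setminus(U_1\cup U_2)$.

(i) Fix $\delta$, $r$ and $\gamma$ as in Definition 4.2. The set
$$C=\{\theta f'(x)-f'(y):\ \theta\in[0,1],\ x,y\in\Omega_r\}$$
is relatively compact, so $w\mapsto\sup_{c\in C}|\langle c,w\rangle|$ belongs to $\mathcal W$. By Lemma 3.3 we may enlarge the gauge $K$ so that

$$|\langle c,w\rangle|<r+r\langle Kw,w\rangle\qquad(c\in C,\ \|w\|\le1). \tag{8}$$

For $\theta,\mu\in[0,1]$ and $s\in(0,r]$ put
$$\Psi(x)=p+\theta f'(x)-\mu rKw,\qquad p=T_\lambda x,\qquad w=\frac{\gamma(x,p,s)-x}{s}.$$
At a zero $x\in\partial\Omega$ of $\Psi$, the functional $p$ is bounded independently of $\lambda,\theta,\mu,s$. So $(x,p)$ is $\delta$-regular when $\lambda$ is small. By (D2) and the mean value theorem, $\langle p+f'(y),w\rangle\le-r$ for some $y$ with $\|y-x\|\le s$. Therefore

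$$0=\langle\Psi(x),w\rangle\le-r+\langle\theta f'(x)-f'(y),w\rangle-\mu r\langle Kw,w\rangle. \tag{9}$$

By (8), this is impossible if $\mu=1$. It is also impossible if $\theta=1$ and $s=s(x)$, where
$$s(x)=\tfrac12\sup\{s\in(0,r]:\operatorname{diam}f'(B(x,s))<r\}.$$
This function is positive and Lipschitz. Now move $(\theta,s,\mu)$ linearly through
$$(0,r,1),\qquad(1,r,1),\qquad(1,s(x),1),\qquad(1,s(x),0).$$
We obtain a family of class $(S_+)$, without zeros on $\partial\Omega$, from $\Phi_\lambda$ to $T_\lambda+f'$.

(iii) Put $r=\delta/4$ and $\varepsilon=r^2/2$. The family $(f_t)$ is compact for the supremum norm on $\Omega_\delta$. Adding $\varepsilon/2$-gauges for the members of a finite $\varepsilon/4$-net, we obtain a common $\varepsilon$-gauge $K$ on $\Omega_\delta$.

Let $Q$ be the closure of $K(B(0,\delta))$, a compact set, and take $M>\delta\|K\|$. Fix $\lambda\le\lambda_0(\delta,M)$, which can be done independently of $t$, and write $S_t=A_t^\lambda+g_t$. For each $\tau\in[0,1]$ choose an $r$-descent $\gamma_\tau$ of $f_\tau$; no continuity in $\tau$ is required. Put
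$$\Phi_{t,\tau}(x)=S_tx+K\big(x-\gamma_\tau(x,S_tx,r)\big).$$
Then $\deg(P_t,\Omega)=d(\Phi_{t,t},\Omega)$.

Fix $\tau$. We claim that for all $t$ in some interval $I$, a neighbourhood of $\tau$ in $[0,1]$,

$$x\in\partial\Omega,\ S_tx\in Q\quad\Longrightarrow\quad(x,S_tx)\text{ is $\delta$-regular for }f_\tau. \tag{10}$$

Otherwise there are $t_k\to\tau$ and points $x_k$ violating (10). We may assume that $x_k\rightharpoonup x$ and $p_k=S_{t_k}x_k\to p\in Q$. By Lemma 2.3, $x_k\to x\in\partial\Omega$ and $p=S_\tau x$. Lemma 4.1 gives $|d(f_\tau)_p|\ge7\delta/8$ on $B(x,\delta)$. By (2), the pair $(x_k,p_k)$ is then $\delta$-regular for $f_\tau$ for large $k$. This proves the claim.

At a zero of $\Phi_{t,\tau}$ we have $S_tx\in Q$. So (10), (D2) and (5) exclude zeros on $\partial\Omega$ for $t\in I$, and
$$d(\Phi_{t,\tau},\Omega)=d(\Phi_{\tau,\tau},\Omega).$$

Shrink $I$ so that $|f_t-f_\tau|\le\varepsilon/2$ on $\Omega_\delta$. For $t\in I$, apply Lemma 3.4 to $f_\tau$ and $f_t$. The family $S_tx+K(x-Y_\theta(x,S_tx))$ joins $\Phi_{t,\tau}$ to $\Phi_{t,t}$. At a zero $x\in\partial\Omega$ we have $p=S_tx\in Q$. Thus $(x,p)$ is $\delta$-regular for $f_\tau$ by (10), and for $f_t$ by Lemma 4.1. Lemma 3.4 then lowers $(f_\tau)_p$ by at least $r^2-\varepsilon=\varepsilon$, contrary to (5).

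Hence $d(\Phi_{t,t},\Omega)=d(\Phi_{t,\tau},\Omega)$. The degree is locally constant on $[0,1]$, and therefore constant. □

By (i), our degree is that of [17] when $g=0$ and $f=0$. When $A=0$, $f=0$ and $g$ is of class $(S_+)$, it is Browder's degree. Suppose next that $X=\mathbb R^n$, $A=0$, $f$ is locally Lipschitz and $0\notin g+\partial_Cf$ on $\partial\Omega$. Mollifying $f$ and using Theorem 4.3 and (i), we recover the degree [4] of $g+\partial_Cf$. The solutions are now located by the smaller operator $g+\partial f$.

**Proposition 4.5.** *Let $S\subset\overline\Omega$ be closed with $\inf_S\rho_P=0$. Then (1) has a solution in $S$ in each of the following cases:*

(a) *$X$ is finite dimensional, and $f$ is Lipschitz near each point of $S$ that lies on the boundary of $\operatorname{dom}A$;*

(b) *$g$ is of class $(S_+)$, $f$ is locally Lipschitz, and $\partial_Cf$ maps bounded sets into compact sets.*

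**Proof.** There are $x_k\in S$, $(u_k,a_k)\in A$ and $y_k\in X$ such that, with $p_k=a_k+g(x_k)$,
$$u_k-x_k\to0,\qquad y_k-x_k\to0,\qquad|df_{p_k}|(y_k)\to0 .$$
The graph of $A$ is closed and the weak slope is lower semicontinuous. So it suffices to find a strongly convergent subsequence of $(x_k,a_k)$.

In case (a), let $x_k\to x$. If $x$ is interior to $\operatorname{dom}A$, then $A$ is bounded near $x$. Otherwise $f$ is Lipschitz near $x$, and (3) bounds $(p_k)$. In both cases $(a_k)$ is bounded.

In case (b), inequality (3) allows us to assume that $p_k\to p$, $x_k\rightharpoonup x$ and $a_k\rightharpoonup a$. We have $\liminf\langle a_k,u_k-x\rangle\ge0$. Indeed, a negative subsequential limit would give $\langle a-b,x-u\rangle>0$ for every $(u,b)\in A$. By maximality one could then take $(u,b)=(x,a)$, which is absurd. It follows that $\limsup\langle g(x_k),x_k-x\rangle\le0$. Hence $x_k\to x$ and $a_k\to p-g(x)$. □

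In these cases admissibility just means that (1) has no solution on $\partial\Omega$. Note that (a) puts no restriction on the continuous function $f$ when $A$ is everywhere defined. Theorem 4.4 and Proposition 4.5 give the continuation principle.

**Corollary 4.6.** *Assume the hypotheses of Theorem 4.4 (iii) and $\deg(P_0,\Omega)\ne0$. Then $\inf_\Omega\rho_{P_t}=0$ for every $t$. The inclusion $0\in A_tx+g_t(x)+\partial f_t(x)$ has a solution in $\Omega$ for every $t$ at which (a) or (b) holds with $S=\overline\Omega$.*

## 5. Application to nonconvex functions and to vector fields

**A –** Let $(\varphi_t)$ be a Mosco-continuous family of proper convex lower semicontinuous functions. Their convex subdifferentials $A_t$ form a graph-continuous family [2]. So section 4 applies to the objectives $\varphi_t+f_t$, with $f_t\in\mathcal W$, in the presence of non-potential terms $g_t$. The following existence theorem requires no boundary hypothesis.

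**Proposition 5.1.** *Let $\operatorname{dom}A$ lie in the closed ball of radius $m$ about $0$, and let $\Omega=B(0,2m+1)$. Then every triple $(A,g,f)$ is admissible and has degree $1$.*

*In particular, let $C\subset\mathbb R^n$ be nonempty, compact and convex, with normal cone $N_C$. Let $g:\mathbb R^n\to\mathbb R^n$ and $f:\mathbb R^n\to\mathbb R$ be continuous, with $f$ locally Lipschitz near $\partial C$. Then $0\in N_C(x)+g(x)+\partial f(x)$ for some $x\in C$.*

**Proof.** The triples $(A,tg,tf)$ are $1$-admissible, because $\|u-x\|\ge m+1$ for $u\in\operatorname{dom}A$ and $x\in\partial\Omega$. So we may take $g=0$ and $f=0$. For $x\in\partial\Omega$ we have $\lambda A_\lambda x=J(x-u)$ with $u\in\operatorname{dom}A$, and
$$\langle J(x-u),x\rangle\ge\|x-u\|\,(\|x-u\|-\|u\|)>0 .$$
The segment from $A^\lambda$ to $J$ thus has no zero on $\partial\Omega$, and the degree is $1$. For the last assertion use Proposition 4.5 (a). □

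That assertion is false for Clarke's subdifferential, and hence for the limiting one. Let $C$ be the unit disc, $g(x)=(-x_2,x_1)$ and $f(x)=-\sqrt{|x|}$. At $x\neq0$ the other terms are radial and cannot balance $g(x)$. At the origin all limiting normals to the epigraph are horizontal, so $\partial_Cf(0)=\emptyset$.

The relation between the degree of a gradient and the topology of its sublevel sets (compare [1], [5]) also extends to continuous functions.

**Proposition 5.2.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous. Suppose that $\Omega=\{f<c\}$ is nonempty and bounded, and that $0\notin\partial f(x)$ for $x\in\partial\Omega$. Then the rational homology of $\Omega$ is finite dimensional, and $\deg((0,0,f),\Omega)=\chi(\Omega)$.*

**Proof.** The triple is admissible by Proposition 4.5. In (6) take $K=\kappa I$ with $\kappa$ large, and let $\Gamma=\gamma(\cdot,0,r)$. Use the descent constructed in Proposition 3.2, which never increases $f_p$. By (D2), $\Gamma$ maps $\overline\Omega$ into $\Omega$. Moreover $\Phi_\lambda\to\kappa(I-\Gamma)$ uniformly on $\overline\Omega$.

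The degree is therefore the fixed point index of the compact map $\Gamma:\Omega\to\Omega$, which equals its Lefschetz number [11]. This map is homotopic in $\Omega$ to the identity and factors through a compact polyhedron. Both assertions follow. □

**B –** Let $X=X_1\times X_2$, with the $\ell^2$ sum of the norms. Let $F$ be a closed proper convex-concave bifunction and $A_F$ its maximal monotone operator [18]. For $f\in\mathcal W$, the stationarity condition of the game $F+f$ is
$$0\in A_Fx+R\,\partial f(x),\qquad R(\xi_1,\xi_2)=(\xi_1,-\xi_2).$$
Define the residual with $R(a+g(x))$ in place of $a+g(x)$, and replace $\Phi_\lambda$ by
$$T_\lambda x+RK\big(x-\gamma(x,RT_\lambda x,r)\big).$$
This is again a compact perturbation of $T_\lambda$. With $p=RT_\lambda x$, its zeros satisfy the same equation $p+K(x-\gamma(x,p,r))=0$ as before. Since $R$ is an isometric involution, the proofs of section 4 apply unchanged, with $Rf'$ in Theorem 4.4 (i). We thus obtain a degree and a continuation principle for convex-concave games with an arbitrary coupling in $\mathcal W$.

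**C –** We turn to ordinary vector fields. From now on $p$ and $q$ denote finite exponents. Let $\Omega\subset\mathbb R^n$, $n\ge2$, and let $V$ be a bounded open neighbourhood of $\partial\Omega$. For a continuous field $v$ on $V$ without zeros on $\partial\Omega$, we write $d(v,\Omega)$ for the Brouwer degree determined by its boundary values. The matrix $\operatorname{curl}v=(\partial_iv^j-\partial_jv^i)$ is taken in the sense of distributions.

**Theorem 5.3.** *Let $v_k:V\to\mathbb R^n$ be continuous, with $|v_k|\ge1$. Suppose that $(v_k)$ is bounded in $L^p(V)$ and converges to $v$ in distributions. Suppose also that $(\operatorname{curl}v_k)$ is bounded in $L^q(V)$ for some $q>n$.*

a) *If $p>n$, then $d(v_k,\Omega)$ is eventually constant, and its final value depends only on $v$ and $\Omega$.*

b) *If $p>n-1$ and $v$ is continuous, then $|v|\ge1$ near $\partial\Omega$, and $d(v_k,\Omega)=d(v,\Omega)$ for large $k$.*

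**Proof.** Choose $\zeta\in C_c^\infty(V)$ equal to $1$ on an open neighbourhood $V'$ of $\partial\Omega$. Write the Helmholtz decompositions in $L^p(\mathbb R^n)$ as
$$\zeta v_k=\nabla f_k+g_k,\qquad \zeta v=\nabla f+g,\qquad\operatorname{div}g_k=\operatorname{div}g=0,$$
with the potentials of mean zero on a ball containing $V$. Then $f_k\rightharpoonup f$ in $W^{1,p}$ of that ball, and $g_k\rightharpoonup g$ in $L^p$.

On $V'$ we have $\Delta g_k^j=\sum_i\partial_i(\partial_iv_k^j-\partial_jv_k^i)$. Interior elliptic estimates bound $(g_k)$ in $W^{1,q}_{\rm loc}(V')$. So $g_k\to g$ locally uniformly in $V'$, and $f_k\in C^1(V')$.

We claim that $f_k\to f$ locally uniformly in $V'$. In case a) this is Morrey's theorem. In case b) we have $f\in C^1(V')$. Fix $x_0\in V'$, and set $u_k=f_k+\langle g(x_0),\cdot\rangle$ and $u=f+\langle g(x_0),\cdot\rangle$. On a small ball $B(x_0,\varrho)$ and for large $k$,
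$$|\nabla u_k|\ge1-|g_k-g(x_0)|>0,$$
so $u_k$ has no local extremum there.

By the theorems of Fubini and Fatou, every subsequence has a further subsequence that converges to $u$ weakly in $W^{1,p}$ on some sphere about $x_0$ of radius between $\varrho/2$ and $\varrho$. As $p>n-1$, the convergence on that sphere is uniform. Since $u_k$ attains its extrema over the enclosed ball on the sphere, we obtain
$$\limsup_k\ \sup_{B(x_0,\varrho/2)}|f_k-f|\le\operatorname{osc}_{B(x_0,\varrho)}u .$$
The right side tends to zero with $\varrho$, and a covering argument proves the claim.

In case b), the functions $f_k-f+|\cdot-x_0|^2$ now have local minima $y_k\to x_0$. At these points $\nabla f_k(y_k)\to\nabla f(x_0)$. Hence $v_k(y_k)\to v(x_0)$, and $|v(x_0)|\ge1$.

Multiply $f_k$, $f$ and $g$ by a cut-off function supported in $V'$ and equal to $1$ near $\partial\Omega$. For large $k$ we have $|\nabla f_k+g|\ge1/2$ on a fixed neighbourhood of $\partial\Omega$, and $d(v_k,\Omega)=d(\nabla f_k+g,\Omega)$. Since $g$ is uniformly continuous, the triples $(0,g,f_k)$ are $\delta$-admissible with a common $\delta$. In case b) so is $(0,g,f)$.

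Theorems 4.3 and 4.4 (i) now give b), and the eventual constancy in a). Interlacing two sequences with the same limit shows that the final value depends only on $v$. □

By a) and weak compactness, the degree of a continuous field with $|v|\ge1$ on $V$ is bounded in terms of $\Omega$, $V$, $q>n$ and $\|v\|_{L^q}+\|\operatorname{curl}v\|_{L^q}$.

We close with three examples that delimit the results. In each of them $\Omega$ is the unit ball.

**Example 5.4.** *Epi-convergence cannot replace uniform convergence, and the exponent $n-1$ is sharp.* Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$ and $\phi(y)=(1-|y|^2)_+^2$. Put
$$f_0(x)=z,\qquad f_t(x)=z+\phi(y/t)\,(z^2-z+1)\quad(0<t\le1/4).$$
We have $f_t\ge f_0$, with equality for $|y|\ge t$. So the family is epi-continuous.

Let $V=\{1/2<|x|<2\}$. At points of $V$ with $|y|\ge t$ we have $|\nabla f_t|=1$. At the other points of $V$ we have $1/4\le|z|\le2$ and, with $w=y/t$,
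$$|\nabla f_t|\ge\max\{|\nabla\phi(w)|,\ |1+\phi(w)(2z-1)|\}.$$
The right side is continuous and positive on the compact set $\{|w|\le1,\ 1/4\le|z|\le2\}$. Thus $|\nabla f_t|\ge c>0$ on $V$, and the triples $(0,0,f_t)$ are admissible with a common $\delta$.

For $t>0$ the origin is the only critical point of $f_t$, and it is nondegenerate of Morse index $n-1$. The degree is therefore $(-1)^{n-1}$ for $t>0$ and $0$ for $t=0$. Finally, the fields $\nabla f_t/c$ are curl-free, bounded in $L^{n-1}(V)$, and converge in distributions to $\nabla f_0/c$. So Theorem 5.3 b) fails for $p=n-1$.

**Example 5.5.** *The constant $\delta$ in Theorem 4.4 (iii) must be common to all $t$.* In the plane let $f_0=z$ and $f_t=z+t(y-1)\arctan(z/t)$. This family is continuous for uniform convergence on bounded sets, and no member has a critical point on $\partial\Omega$. For $t>0$ the only critical point is a nondegenerate saddle at the origin. The degree is $-1$ for $t>0$ and $0$ for $t=0$.

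**Example 5.6.** *In infinite dimension some uniformity is needed even in the monotone case.* Let $D$ be an injective compact positive operator on $\ell^2$, and let $e$ lie outside its range. The family $A_tx=Dx-te$ is graph-continuous and has no zero on $\partial\Omega$. We have $d(A_0^\lambda,\Omega)=1$ for all $\lambda>0$, yet $A_t$ has no zero for $t>0$. So the pointwise boundary condition in [17, Theorems 4.2 (iii) and 4.5] has to be strengthened. Those two statements were not used above. For $g=0$ and $f=0$, Theorem 4.4 (iii) supplies a sufficient condition.
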